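\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\let\eps\varepsilon
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Sharp regularity of moving targets for the approximate tracking controllability of 1D parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:} Apraiz, B\'arcena-Petisco and Mu\~noz-Matute showed that, for a 1D parabolic equation with analytic coefficients, one boundary control approximately prescribes the solution along any analytic interior trajectory. We determine how far the regularity of the trajectory can be lowered. The result remains true for every trajectory in $H^{1/2}$, and it fails for a discontinuous trajectory that lies in $H^s$ for all $s<1/2$. Along the latter, no continuous signal other than zero can be approximately tracked, even with controls at both ends. More precisely, insert in the $H^{1/2}$ seminorm a nondecreasing weight $\omega(r)$, bounded below by a multiple of $r^\gamma$ for some $\gamma<1$. Then all trajectories with finite seminorm can be tracked if and only if $\int_0\omega(r)^{1/3}\,\frac{dr}{r\log(1/r)}=\infty$. The same condition decides whether this seminorm bounds the cost of tracking along analytic trajectories confined to a compact interval.

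\medskip
\noindent\textbf{Key words:} approximate controllability, moving target, parabolic equation, quasi-analyticity, tracking controllability

\noindent\textbf{AMS subject classification:} 26E10, 35B60, 35K10, 93B05, 93B07, 93C20.

\noindent\textbf{Abbreviated title:} Sharp regularity of moving targets

\section{Introduction}

This paper concerns the boundary control systems
\begin{equation}\label{one}
\begin{cases}
y_t+\mathcal Ly=0&\mbox{in }(0,T)\times(0,L),\\
y(\cdot,0)=0,\quad y(\cdot,L)=v&\mbox{on }(0,T),\\
y(0,\cdot)=0&\mbox{on }(0,L),
\end{cases}
\end{equation}
and
\begin{equation}\label{two}
\begin{cases}
y_t+\mathcal Ly=0&\mbox{in }(0,T)\times(0,L),\\
y(\cdot,0)=v_0,\quad y(\cdot,L)=v_L&\mbox{on }(0,T),\\
y(0,\cdot)=0&\mbox{on }(0,L),
\end{cases}
\end{equation}
where $L,T>0$, the controls belong to $L^2(0,T)$, and
\[\mathcal Ly=-a(t,x)\partial_{xx}y+b(t,x)\partial_xy+c(t,x)y.\]
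Throughout, $a$, $b$ and $c$ are real analytic on $[0,T]\times[0,L]$, and $a\geq a_0>0$.

Given a moving point $h(t)\in(0,L)$ and a signal $w\in L^2(0,T)$, the tracking problem asks for controls that make $y(t,h(t))$ arbitrarily close to $w(t)$ in $L^2(0,T)$. Apraiz, B\'arcena-Petisco and Mu\~noz-Matute \cite[Theorems 4.1 and 4.2]{ABM} proved that \eqref{one} can do this along one analytic trajectory, and \eqref{two} along two disjoint analytic trajectories at once. Their negative results concern fixed targets that outnumber the controls.

Our goal is to find out how much regularity of $h$ is needed. The problem makes sense for every measurable $h$ that stays away from the boundary. Since one function of time is used to steer one function of time, one might expect that no regularity is needed at all. We show that this is false, and we locate the threshold.

In Section \ref{sec:pos} we give a sufficient condition. Let $\mu_N(h,\delta)$ be the infimum of the measure of $\{|h-H|>\delta\}$ over step functions $H$ with at most $N$ steps. Theorem \ref{tm:pos} shows that tracking along $h$ is possible if
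\begin{equation}\label{Q}
\sum_{N\geq1}\frac{1}{N^{3/2}}\sqrt{\log\frac{T}{\mu_N(h,\delta)}}=\infty\qquad\mbox{for every }\delta>0.
\end{equation}
Continuous trajectories on $[0,T]$ are the easy case, as $\mu_N=0$ for large $N$. The condition also admits trajectories whose graph is dense in a rectangle.

In Section \ref{sec:neg} we construct trajectories along which tracking fails. They rest at a point $x_0$ except during a set of times of arbitrarily small measure, and they never go far from $x_0$. Nevertheless, zero is the only continuous signal that can be approximately tracked along them, even with two controls (Theorem \ref{tm:neg}). Such trajectories exist for every rate of decay of $\mu_N$ that makes the series in \eqref{Q} converge (Theorem \ref{tm:rate}).

In Section \ref{sec:sob} we express the threshold in terms of the energy
\begin{equation}\label{energy}
E_\omega(h)=\int_0^T\!\!\int_0^T\frac{|h(t)-h(s)|^2}{|t-s|^2}\,\omega(|t-s|)\,ds\,dt,
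\end{equation}
where $\omega$ is nondecreasing and bounded below by a multiple of $r^\gamma$ for some $\gamma<1$. By Theorem \ref{tm:main}, tracking is possible along all trajectories of finite energy if and only if
\begin{equation}\label{W}
\int_0\frac{\omega(r)^{1/3}}{r\log(1/r)}\,dr=\infty,
\end{equation}
the integral being taken near $r=0$. Thus $H^{1/2}$, which corresponds to $\omega=1$, is enough, and no $H^s$ with $s<1/2$ is. A weight equal to $(\log\log(1/r))^{-\kappa}$ near zero, with $\kappa\geq0$, is enough exactly when $\kappa\leq3$. This has a consequence for analytic trajectories as well: among those with values in a given compact interval, bounds on $E_\omega$ give bounds on the tracking cost if and only if \eqref{W} holds. All these statements are sharp for classes of trajectories. We do not characterize individual trajectories.

Apart from \cite{ABM}, the works on open-loop parabolic tracking closest to ours place the output at a fixed location, and the regularity at stake is that of the signal. The flatness method of \cite{LMR} produces Gevrey outputs, and \cite{BZ} studies approximate tracking and its cost. The exactly trackable outputs are described in \cite{DL} for the 1D heat equation and in \cite{LW} for Grushin equations. We take from \cite{ABM} the reduction to an adjoint system with Dirac sources. There, the trajectories are straightened by an analytic change of variables, which is not available here. We know of no earlier example of a single target that cannot be approximately tracked in \eqref{one}.

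Moving points have also been used as sensors. Khapalov \cite{Kha} constructed scanning sensors that observe the heat equation, and Castro and Zuazua \cite{CZ} proved unique continuation from oscillating points and manifolds. Those results concern homogeneous boundary conditions. Our counterexample borrows the idea of scanning, but it must give an estimate for \emph{arbitrary} boundary data. That such an estimate obstructs density is familiar from the bounded point evaluations of complex approximation theory \cite{Tho}.

Two further ideas come from classical analysis. Lemma \ref{lm:quasi} is a variant of Beurling's quasi-analyticity theorem \cite[Chapter VII]{Koo}, which we prove by spreading smallness with polynomials, in the spirit of \cite{BNS}. The iteration in Theorem \ref{tm:neg} is modelled on Domar's proof of Levinson's $\log\log$ theorem \cite{Dom}, which was adapted to elliptic equations in \cite{LP}.

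Besides the three sections described above, Section \ref{sec:prel} fixes the notation, Section \ref{sec:open} lists some open questions, and the Appendix proves the analyticity estimate that we need.

\section{Preliminaries and notation}\label{sec:prel}

We adopt the following conventions:
\begin{itemize}
\item From now on $T=1$. Rescaling time preserves the class of equations and conditions \eqref{Q} and \eqref{W}.
\item $|B|$ is the Lebesgue measure of a set $B$, and $1_B$ is its indicator function. For vectors, $|\cdot|$ is the Euclidean norm. We put $\log(1/0)=\infty$.
\item We write $y_h(t)=y(t,h(t))$. The constant $C$ may change from line to line.
\end{itemize}

\begin{definition}
A \emph{trajectory} is a measurable function on $(0,1)$ with values in a compact subset of $(0,L)$. System \eqref{one} or \eqref{two} is \emph{approximately controllable on} the trajectories $(h_1,\ldots,h_\nu)$ if the outputs $(y_{h_1},\ldots,y_{h_\nu})$ of its solutions are dense in $(L^2(0,1))^\nu$. The \emph{cost} of tracking $w$ along $h$ with precision $\eps$ is
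\[\mathcal C(h,w,\eps)=\inf\big\{\|v\|_{L^2(0,1)}:\mbox{ the solution of \eqref{one} satisfies }\|y_h-w\|_{L^2(0,1)}<\eps\big\}.\]
\end{definition}

\begin{definition}
For a measurable $h:(0,1)\to\mathbb R^\nu$ we set
\[\mu_N(h,\delta)=\inf_H\big|\{t\in(0,1):|h(t)-H(t)|>\delta\}\big|,\]
where $H$ runs over the functions that are constant on each interval of some partition of $(0,1)$ into at most $N$ intervals. A \emph{weight} is a nondecreasing function $\omega:(0,1]\to(0,\infty)$ such that $\inf_r r^{-\gamma}\omega(r)>0$ for some $\gamma\in(0,1)$.
\end{definition}

\begin{remark}
We use some standard parabolic theory \cite{Fri,LM}. The solution of \eqref{two} by transposition belongs to $L^2((0,1)\times(0,L))$ and depends continuously on the controls. Its extension by zero to $t<0$ still solves the equation. By the interior estimates, $y\in C^\infty([0,1]\times(0,L))$, and
\begin{equation}\label{schauder}
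|y_t(t,x)|+|y_x(t,x)|\leq Cd^{-2}\max_{[0,1]\times[x-d,x+d]}|y|
\end{equation}
whenever $0<d\leq1$ and $[x-d,x+d]\subset(0,L)$. They also bound $y$ and $y_x$ on $[0,1]\times K$ by the norm of the controls, for every compact interval $K\subset(0,L)$. Hence $y_h$ is well defined for every trajectory, and
\begin{equation}\label{lip}
\|y_h-y_{\tilde h}\|_{L^2}\leq C_K\|(v_0,v_L)\|_{L^2}\|h-\tilde h\|_{L^2}
\end{equation}
for trajectories $h,\tilde h$ with values in $K$.
\end{remark}

\section{Tracking controllability on discontinuous trajectories}\label{sec:pos}

Let $h_1,\ldots,h_\nu$ be trajectories and $\mathcal L^*p=-(ap)_{xx}-(bp)_x+cp$. For $f\in(L^2(0,1))^\nu$, let $p_f$ solve
\begin{equation}\label{adj}
\begin{cases}
-p_t+\mathcal L^*p=\sum_{i=1}^\nu f_i(t)\delta_{h_i(t)}&\mbox{in }(0,1)\times(0,L),\\
p(\cdot,0)=p(\cdot,L)=0&\mbox{on }(0,1),\\
p(1,\cdot)=0&\mbox{on }(0,L).
\end{cases}
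\end{equation}
The source belongs to $L^2(0,1;H^{-1})$. Thus $p_f\in L^2(0,1;H^1_0)\cap H^1(0,1;H^{-1})\subset C([0,1];L^2)$, with norm at most $C\|f\|_{L^2}$. Moreover, $p_f$ is smooth away from the support of the source, up to the lateral boundary.

\begin{lemma}[Duality]\label{lm:dual}
If $y$ solves \eqref{two} with $v_0,v_L\in C_c^\infty(0,1)$, then
\begin{equation}\label{green}
\sum_i\int_0^1f_i\,y_{h_i}\,dt=\int_0^1\big(v_0(t)\,(a\partial_xp_f)(t,0)-v_L(t)\,(a\partial_xp_f)(t,L)\big)\,dt.
\end{equation}
In addition, for every $t_0\in(0,1)$,
\begin{equation}\label{L1}
\|p_f(t_0,\cdot)\|_{L^1(0,L)}\leq C\|f\|_{L^1(t_0,1)}.
\end{equation}
\end{lemma}

\begin{proof}
Multiplying \eqref{adj} by $y$ and integrating by parts gives \eqref{green}. Next, let $z$ solve $z_t+\mathcal Lz=0$ for $t>t_0$, with zero boundary values and $z(t_0,\cdot)=\phi\in C_c^\infty(0,L)$. Then
\[\int_0^Lp_f(t_0,x)\phi(x)\,dx=\sum_i\int_{t_0}^1f_i(t)z(t,h_i(t))\,dt.\]
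The maximum principle gives $|z|\leq e^{\|c\|_\infty}\|\phi\|_\infty$, and \eqref{L1} follows.
\end{proof}

We will have to propagate the vanishing of $p_f(t,\cdot)$ from the boundary to the position of the target at time $t$. The source may be supported in the whole region in between, so Holmgren's theorem does not apply there. The following lemma replaces it.

\begin{lemma}[Quasi-analyticity]\label{lm:quasi}
Let $J=[\alpha,\beta]$, and let $\varphi\in L^1(J)$ vanish on $[\beta-\eta,\beta]$ for some $\eta\in(0,|J|)$. Let $\rho_m\geq0$ satisfy $\sum_m\rho_m=\infty$. Assume that for every $m$ and every interval $I\subset J$ with $|I|\leq2\rho_m$ there is a polynomial $P$ of degree less than $k=2^m$ with
\[\|\varphi-P\|_{L^1(I)}\leq e^{-10k}.\]
Then $\varphi=0$ almost everywhere in $J$.
\end{lemma}

\begin{proof}
If $\deg P<k$ and $I_1,I_2$ are adjacent intervals of equal length, then
\begin{equation}\label{poly}
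\|P\|_{L^1(I_1)}\leq e^{3k}\|P\|_{L^1(I_2)}.
\end{equation}
Indeed, we may take $I_2=[-1,1]$. The $j$-th Legendre coefficient of $P$ is at most $(j+\frac12)\|P\|_{L^1(I_2)}$ in modulus, the $j$-th Legendre polynomial is bounded by $6^j$ on $[-3,3]$, and $\sum_{j<k}(2j+1)6^j\leq k^26^{k}\leq e^{3k}$.

Replacing $\rho_m$ by $\min\{\rho_m,\eta\}$, we may assume $\rho_m\leq\eta$. Put $G(x)=\int_{\max\{x,\alpha\}}^\beta|\varphi|$. We claim that, for $x\leq\beta-\eta$,
\begin{equation}\label{spread}
G(x)\leq e^{-10\cdot2^m}\quad\Longrightarrow\quad G(x-\rho_m)\leq e^{-10\cdot2^{m-1}}.
\end{equation}
This is clear if $x\leq\alpha$ or $\rho_m=0$. Otherwise, let $\rho=\min\{\rho_m,x-\alpha\}$ and take the polynomial $P$ associated with $[x-\rho,x+\rho]$. Then $\|P\|_{L^1(x,x+\rho)}\leq2e^{-10k}$, so \eqref{poly} gives
\[G(x-\rho_m)=G(x-\rho)\leq2e^{-10k}+2e^{-7k}\leq e^{-5k}.\]

Given $m_1$, choose $m_2$ with $\sum_{m=m_1}^{m_2}\rho_m\geq|J|$. Starting from $G(\beta-\eta)=0$, apply \eqref{spread} for $m=m_2,m_2-1,\ldots,m_1$. We obtain $\|\varphi\|_{L^1(J)}\leq e^{-5\cdot2^{m_1}}$, and $m_1$ is arbitrary.
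\end{proof}

Next we turn \eqref{Q} into information at almost every time. Let $\tau_m(t,\delta)$ be the largest $\tau\in[0,1-t]$ such that
\[\big|\{s\in(t,t+\tau):|h(s)-h(t)|>\delta\}\big|\leq e^{-2^m}.\]
By Fubini's theorem, it is a measurable function of $t$.

\begin{lemma}\label{lm:point}
If $h:(0,1)\to\mathbb R^\nu$ satisfies \eqref{Q} and $\delta>0$, then, for almost every $t$,
\begin{equation}\label{point}
\sum_{m\geq0}\sqrt{2^m\tau_m(t,\delta)}=\infty.
\end{equation}
\end{lemma}

\begin{proof}
Write $\mu_N=\mu_N(h,\delta/2)$. This sequence is nonincreasing, and it tends to zero because step functions are dense for convergence in measure. Let $N_m$ be the least $N$ with $\mu_N<e^{-2^m}$. Then
\[\sqrt{\log(1/\mu_N)}\leq1+\sqrt2\sum_{m:\,N_m\leq N}2^{m/2},\qquad\sum_{N\geq N_m}N^{-3/2}\leq3N_m^{-1/2}.\]
Hence \eqref{Q} implies $\sum_m\sqrt{2^m/N_m}=\infty$.

Suppose that the series in \eqref{point} is bounded on a set $S$ of measure $3\theta>0$. Choose a step function $H_m$ with at most $N_m$ steps such that $B_m=\{|h-H_m|>\delta/2\}$ has measure less than $e^{-2^m}$. Let $G_m$ be the set of $t\notin B_m$ for which $[t,t+\theta/N_m]$ lies in a single step. Its complement has measure at most $\theta+e^{-2^m}$, so $|S\cap G_m|\geq\theta$ for large $m$.

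If $t\in G_m$ and $s\in(t,t+\theta/N_m)\setminus B_m$, then $|h(s)-h(t)|\leq\delta$. Therefore $\tau_m\geq\theta/N_m$ on $G_m$, and
\[\int_S\sqrt{2^m\tau_m(t,\delta)}\,dt\geq\theta^{3/2}\sqrt{2^m/N_m}\]
for large $m$. Summing over $m$ gives a contradiction.
\end{proof}

We can now prove the positive result.

\begin{theorem}[A sufficient condition]\label{tm:pos}\leavevmode
\begin{enumerate}
\item If a trajectory $h$ satisfies \eqref{Q}, then \eqref{one} is approximately controllable on $h$.
\item If $h_1,h_2$ are trajectories with $h_1\neq h_2$ almost everywhere, and the vector function $h=(h_1,h_2)$ satisfies \eqref{Q}, then \eqref{two} is approximately controllable on $(h_1,h_2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\nu=1$ in the first case and $\nu=2$ in the second. Take $f\in(L^2(0,1))^\nu$ orthogonal to all outputs, and put $p=p_f$. We must show that $f=0$. Fix $\eta>0$ such that the trajectories take values in $[3\eta,L-3\eta]$.

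\textbf{Step 1. Vanishing near the boundary.} By \eqref{green}, $\partial_xp(\cdot,L)=0$. As in \cite{ABM}, extend the coefficients analytically a little beyond $x=L$, and extend $p$ by zero. The extension solves the homogeneous adjoint equation for $x>L-3\eta$, so it is analytic in $x$ there by Proposition \ref{prop:an}. Thus $p=0$ on $(0,1)\times[L-2\eta,L]$.

\textbf{Step 2. Vanishing up to the target.} Fix $\delta\in(0,\eta/2)$ and a time $t_0\in(0,1)$ at which \eqref{point} holds. Set
\[\bar x=\max_ih_i(t_0),\qquad J=[\bar x+2\delta,L-\eta],\qquad J'=(\bar x+\delta,L).\]
We check the hypotheses of Lemma \ref{lm:quasi} for $\varphi=p(t_0,\cdot)$ on $J$. In this step, constants do not depend on $m$.

Let $k=2^m$ and $\sigma_m=\min\{1,\sqrt{k\tau_{m+5}(t_0,\delta)}\}$. By \eqref{point}, $\sum_m\sigma_m=\infty$. The sum still diverges when restricted to $\mathcal M=\{m:\sigma_m\geq2^{-m}\}$. For $m\in\mathcal M$, the set
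\[B=\{s\in(t_0,t_0+\sigma_m^2/k):|h(s)-h(t_0)|>\delta\}\]
has measure at most $e^{-32k}$. Let $u=p_{\tilde f}$, where $\tilde f=f1_{(t_0,1)\setminus B}$. By \eqref{L1} and the Cauchy--Schwarz inequality,
\begin{equation}\label{close}
\|\varphi-u(t_0,\cdot)\|_{L^1(0,L)}\leq C\|f\|_{L^1(B)}\leq Ce^{-16k}.
\end{equation}
The function $u$ has no source in $(0,t_0+\sigma_m^2/k)\times J'$, and $\|u\|_{L^2}\leq C$. Proposition \ref{prop:an} therefore gives
\[\|\partial_x^ku(t_0,\cdot)\|_{L^1(J)}\leq C(C_0k/\sigma_m)^{k+1}.\]
Define $\kappa$ by $2e\kappa C_0=e^{-11}$. Let $I\subset J$ be an interval with $|I|\leq2\kappa\sigma_m$, and let $P$ be the Taylor polynomial of degree $k-1$ of $u(t_0,\cdot)$ at an endpoint of $I$. The integral form of the remainder, together with $k!\geq(k/e)^k$ and $\sigma_m\geq1/k$, yields
\[\|u(t_0,\cdot)-P\|_{L^1(I)}\leq\frac{|I|^k}{k!}\|\partial_x^ku(t_0,\cdot)\|_{L^1(I)}\leq Ck^2e^{-11k}.\]
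With \eqref{close}, we get $\|\varphi-P\|_{L^1(I)}\leq e^{-10k}$ for all large $m\in\mathcal M$. We apply Lemma \ref{lm:quasi} with $\rho_m=\kappa\sigma_m$ for these $m$ and $\rho_m=0$ otherwise. It gives $p(t_0,\cdot)=0$ on $J$.

\textbf{Step 3. The energy identity.} Let $\delta$ tend to zero along a sequence. For almost every $t$, the function $p(t,\cdot)$ is continuous and, by Lemma \ref{lm:point}, Step 2 applies for all these $\delta$. Hence $p(t,\max_ih_i(t))=0$ almost everywhere. In the second case we also have $\partial_xp(\cdot,0)=0$, and the symmetric argument gives $p(t,\min_ih_i(t))=0$. In both cases, testing \eqref{adj} with $p$ gives
\[-\frac12\frac{d}{dt}\int_0^Lp^2\,dx+\int_0^L\big(ap_x^2+(a_x+b)pp_x+cp^2\big)dx=\sum_if_i(t)\,p(t,h_i(t))=0.\]
Since $p(1,\cdot)=0$, Gronwall's lemma shows that $p=0$. Thus $\sum_if_i(t)\delta_{h_i(t)}=0$ for almost every $t$. The points $h_i(t)$ are distinct almost everywhere, so $f=0$.
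\end{proof}

\section{A single target that cannot be tracked}\label{sec:neg}

The target built in this section sweeps a small interval very quickly near each dyadic time of large generation. If the sweeps are not too short, the values of a solution along the trajectory determine it, in a stable way, on a whole strip.

\subsection{Construction of the trajectory}\label{sec:con}

Fix $x_0\in(0,L)$ and $A\in(0,1/2]$ with $[x_0-A,x_0+A]\subset(0,L)$. Take a sequence $(\beta_n)_{n\geq1}$ with
\begin{equation}\label{beta}
\beta_n\geq n^{-2},\qquad\beta_{n+1}\leq2\beta_n,
\end{equation}
and put $k_n=2^n\beta_n^2$. Then $k_n\geq2^n/n^4$ and $k_{n+1}\leq8k_n$. Let $n_0\geq4$ be such that $k_n\geq10n$ for all $n\geq n_0$. For these $n$, let $D_n$ be the set of odd multiples of $2^{-n}$ in $(0,1)$, and define
\[\psi_n(s)=\min\Big\{2,\Big(\frac{\log(1/|s|)}{k_n}-1\Big)_+\Big\},\qquad u_n(t)=\max_{t_*\in D_n}\psi_n(t-t_*).\]
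The function $\psi_n$ is the usual logarithmic cut-off. It equals $2$ for $|s|\leq e^{-3k_n}$, vanishes for $|s|\geq e^{-k_n}$, and has Lipschitz constant at most $e^{3k_n}$. The set $U_n=\{u_n>0\}$ consists of $2^{n-1}$ disjoint intervals, and
\[|U_n|=2^ne^{-k_n}\leq e^{-9n}.\]

Starting from $g_{n_0-1}=1/2$, we define
\begin{equation}\label{defh}
g_n=\min\big\{\max\{g_{n-1},u_n\},\,2-u_n\big\},\qquad h_n=x_0+A(2g_n-1),\qquad h=\limsup_{n\to\infty}h_n.
\end{equation}
Each $g_n$ is Lipschitz with values in $[0,1]$. It equals $g_{n-1}$ outside $U_n$, and it equals $2-u_n$ where $u_n\geq1$. Hence $h=h_n$ outside $\bigcup_{j>n}U_j$, and $h_n\to h$ in $L^2(0,1)$. In particular, $|h-x_0|\leq A$, and $h=x_0$ outside a set of measure at most $2e^{-9n_0}$. Since maxima and minima do not increase increments,
\begin{equation}\label{incr}
|h_n(t)-h_n(s)|\leq\max_{n_0\leq j\leq n}\ \max_{t_*\in D_j}|\psi_j(t-t_*)-\psi_j(s-t_*)|.
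\end{equation}

The next lemma shows that the sweeps of each generation survive the later modifications.

\begin{lemma}\label{lm:sweep}
For all $n\geq n_0$, $t_*\in D_n$ and $x\in[x_0-A,x_0+A]$,
\[\big|\{t\in(t_*,t_*+e^{-k_n}):|h(t)-x|\leq e^{-k_n}\}\big|\geq e^{-5k_n}.\]
\end{lemma}

\begin{proof}
Write $k=k_n$ and $x=x_0+A(2z-1)$ with $z\in[0,1]$. Put $s_z=e^{-(3-z)k}$, so that $\psi_n(s_z)=2-z$, and let
\[I=[t_*+s_z-e^{-4k},\,t_*+s_z]\subset(t_*,t_*+e^{-2k}].\]
On $I$ we have $1\leq2-z\leq u_n\leq2-z+e^{-k}$. Thus $g_n=2-u_n$ and $|h_n-x|\leq e^{-k}$ there.

For $j>n$, the distance from $t_*$ to $U_j$ is at least $2^{-j}-e^{-k_j}\geq2^{-j-1}$. If $j\leq k$, this exceeds $e^{-2k}$, so $U_j$ does not meet $I$. The sets $U_j$ with $j>k$ have total measure at most $2e^{-9k}$. Therefore $h=h_n$ on a subset of $I$ of measure at least $e^{-4k}-2e^{-9k}\geq e^{-5k}$.
\end{proof}

\subsection{Failure of approximate controllability}

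\begin{theorem}[An obstruction for one target]\label{tm:neg}
Assume \eqref{beta} and $\sum_n\beta_n<\infty$, and let $h$ be given by \eqref{defh}.
\begin{enumerate}
\item For every $r\in(0,A)$ there is $C_r$ such that all solutions of \eqref{two} satisfy
\begin{equation}\label{obs}
\max_{[0,1]\times[x_0-r,x_0+r]}|y|\leq C_r\int_0^1|y(t,h(t))|\,dt.
\end{equation}
\item If $w\in C([0,1])$ is a limit in $L^1(0,1)$ of outputs $y_h$ of \eqref{two}, then $w=0$.
\end{enumerate}
In particular, for both \eqref{one} and \eqref{two}, the closure of the outputs along $h$ has infinite codimension in $L^2(0,1)$.
\end{theorem}

\begin{proof}
For $0\leq r\leq A$, let $M(r)$ be the left-hand side of \eqref{obs}, which is finite. Put
\[\mathcal O=\|y_h\|_{L^1(0,1)},\qquad\Lambda=\|a\|_\infty+\|b\|_\infty+\|c\|_\infty,\qquad d_n=(2\Lambda+1)\beta_n.\]
In the first two steps we write $k=k_n$ and $d=d_n$. We take $n$ so large that $e^{-k}\leq d\leq1$, and we assume $r+3d\leq A$. Constants do not depend on $n$, $r$ or $y$.

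\textbf{Step 1. Estimate at dyadic times.} Let $t_*\in D_n$ and $|x-x_0|\leq r+d$. By Lemma \ref{lm:sweep}, there is a time $t$ with
\[|t-t_*|\leq e^{-k},\qquad|h(t)-x|\leq e^{-k},\qquad|y(t,h(t))|\leq e^{5k}\mathcal O.\]
The segment from $(t_*,x)$ to $(t,h(t))$ stays within distance $r+2d$ of the line $x=x_0$. Using \eqref{schauder} on it, and $d^{-2}\leq n^4$, we obtain
\begin{equation}\label{slice}
|y(t_*,x)|\leq X:=e^{5k}\mathcal O+Cn^4e^{-k}M(r+3d).
\end{equation}
This also holds for $t_*=0$, because the initial state is zero.

\textbf{Step 2. Estimate between dyadic times.} Let $t\in[0,1]$ and $|x-x_0|\leq r$. Choose $t_*\in D_n\cup\{0\}$ with $0\leq t-t_*\leq2^{1-n}$. With $\lambda=2^n\beta_n\geq1$, consider on $[t_*,t]\times[x-d,x+d]$ the function
\[Z(s,\xi)=Xe^{\Lambda(s-t_*)}+M(r+d)\,e^{\Lambda\lambda^2(s-t_*)}\,\frac{\cosh(\lambda(\xi-x))}{\cosh(\lambda d)}.\]
It satisfies $Z_s+\mathcal LZ\geq0$. On the parabolic boundary, $Z\geq|y|$ by \eqref{slice} and the definition of $M$. The comparison principle gives $|y(t,x)|\leq Z(t,x)$. Since $\lambda^22^{1-n}=2k$ and $\lambda d=(2\Lambda+1)k$, we get
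\[|y(t,x)|\leq e^\Lambda X+2e^{-k}M(r+d).\]
Consequently, for all $n$ beyond a threshold that does not depend on $r$ or $y$,
\begin{equation}\label{onestep}
M(r)\leq e^{6k_n}\mathcal O+e^{-k_n/2}M(r+3d_n)\qquad\mbox{if }r+3d_n\leq A.
\end{equation}

\textbf{Step 3. Iteration.} Fix $r<A$. As $\sum_n\beta_n<\infty$, there is $n_1$ beyond that threshold with $r+300\sum_{n\geq n_1}d_n\leq A$. Put $r_{n_1}=r$ and $r_{n+1}=r_n+300d_n$. Using \eqref{onestep} one hundred times with the same $n$, we find
\[M(r_n)\leq100e^{6k_n}\mathcal O+e^{-50k_n}M(r_{n+1}).\]
We chain these inequalities and use $6k_{n+1}-50k_n\leq-2k_n$. For every $n_2>n_1$, this gives
\[M(r)\leq100\Big(e^{6k_{n_1}}+\sum_{n\geq n_1}e^{-2k_n}\Big)\mathcal O+e^{-50k_{n_2}}M(A).\]
Letting $n_2\to\infty$ proves \eqref{obs}.

\textbf{Step 4. Continuous signals.} Suppose that $y^{(j)}_h\to w$ in $L^1(0,1)$. By \eqref{obs}, applied to differences, the solutions $y^{(j)}$ converge locally uniformly on $\Omega=[0,1]\times(x_0-A,x_0+A)$. The limit $Y$ is continuous, solves $Y_t+\mathcal LY=0$ in the sense of distributions, and vanishes at $t=0$. Moreover, $Y(t,h(t))=w(t)$ for almost every $t$ such that $|h(t)-x_0|<A$.

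By Lemma \ref{lm:sweep}, the points $(t,h(t))$ at which this equality holds are dense in $\Omega$. If $w$ is continuous, it follows that $Y(t,x)=w(t)$ on $\Omega$. The equation reduces to $w'+cw=0$ with $w(0)=0$, so $w=0$.
\end{proof}

\subsection{Optimality of the sufficient condition}

\begin{theorem}\label{tm:rate}
Let $(\eps_N)$ be a nonincreasing sequence in $(0,1]$. Let $\mathcal H$ be the class of trajectories such that, for each $\delta>0$, we have $\mu_N(h,\delta)\leq\eps_N$ for all large $N$. Then \eqref{one} is approximately controllable on every $h\in\mathcal H$ if and only if
\[\sum_{N\geq1}N^{-3/2}\sqrt{\log(1/\eps_N)}=\infty.\]
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem \ref{tm:pos}. For necessity, we first estimate $\mu_N$ for the trajectory \eqref{defh}. By \eqref{incr}, the total variation of $h_{n-1}$ is at most $\sum_{j<n}4\cdot2^{j-1}\leq2^{n+1}$. Thus $h_{n-1}$ is uniformly within $\delta$ of a step function with at most $1+2^{n+1}/\delta$ steps. Also, $h=h_{n-1}$ outside $\bigcup_{j\geq n}U_j$. Hence there is an integer $i=i(\delta)\geq1$ such that, for $n\geq n_0$,
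\begin{equation}\label{mu}
\mu_N(h,\delta)\leq\sum_{j\geq n}2^je^{-k_j}\leq\sup_{j\geq n}e^{-k_j/2}\qquad\mbox{if }N\geq2^{n+i-1}.
\end{equation}

Assume now that the series converges. By monotonicity, the sequence
\[\alpha_n=n^{-2}+\sqrt{2^{-n}\log(1/\eps_{2^n})}\]
is summable. Choose $\lambda_n\geq1$ with $\lambda_n\to\infty$ and $\sum_n\lambda_n\alpha_n<\infty$, and set
\[\beta_n=\sum_{l\geq0}2^{-l}\lambda_{n+l}\alpha_{n+l}.\]
This sequence is summable and satisfies \eqref{beta}, so Theorem \ref{tm:neg} applies to the corresponding $h$. For fixed $i$ and large $j$,
\[k_j\geq8^{-i}\lambda_{j+i}^2\log(1/\eps_{2^{j+i}})\geq2\log(1/\eps_{2^{j+i}}).\]
If $n$ is large and $2^{n+i-1}\leq N\leq2^{n+i}$, then \eqref{mu} gives $\mu_N(h,\delta)\leq\eps_{2^{n+i}}\leq\eps_N$. Thus $h\in\mathcal H$.
\end{proof}

\begin{example}
Take $\beta_n=n^{-\kappa}$ in \eqref{defh}, with $0<\kappa\leq2$. All these trajectories have a graph that is dense in $[0,1]\times[x_0-A,x_0+A]$. System \eqref{one} is approximately controllable on them exactly when $\kappa\leq1$. Indeed, for $\kappa>1$ Theorem \ref{tm:neg} applies, and for $\kappa\leq1$ estimate \eqref{mu} gives \eqref{Q}.
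\end{example}

\section{Sharp Sobolev regularity and cost of tracking}\label{sec:sob}

We now combine the two previous sections to obtain the main result.

\begin{theorem}[Sharp regularity of the trajectory]\label{tm:main}
For a weight $\omega$, the following statements are equivalent:
\begin{enumerate}
\item The weight satisfies \eqref{W}.
\item System \eqref{one} is approximately controllable on every trajectory $h$ with $E_\omega(h)<\infty$.
\item System \eqref{two} is approximately controllable on every pair of trajectories such that $E_\omega(h_1)+E_\omega(h_2)<\infty$ and $h_1\neq h_2$ almost everywhere.
\item For every compact interval $K\subset(0,L)$, every $w\in L^2(0,1)$ and all $R,\eps>0$,
\[\sup\big\{\mathcal C(h,w,\eps):\ h:[0,1]\to K\mbox{ analytic},\ E_\omega(h)\leq R\big\}<\infty.\]
\end{enumerate}
If \eqref{W} fails, the trajectory in Theorem \ref{tm:neg} can be chosen with $E_\omega(h)$ arbitrarily small.
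\end{theorem}

\begin{proof}
The substitution $r=\exp(-2^\xi)$ and the monotonicity of $\omega$ show that, for any $\theta_1,\theta_2>0$, condition \eqref{W} is equivalent to
\begin{equation}\label{Wsum}
\sum_{m\geq0}\omega\big(\exp(-\theta_12^{\theta_2m})\big)^{1/3}=\infty.
\end{equation}

\textbf{Step 1. Dyadic decomposition.} Let $h:(0,1)\to\mathbb R^\nu$ be bounded, with $E_\omega(h)<\infty$. Let $\Pi_jh$ be obtained by averaging $h$ over the dyadic intervals of length $2^{-j}$, taken closed on the left. Jensen's inequality and the lower bound on $\omega$ give
\begin{equation}\label{proj}
\|h-\Pi_jh\|_{L^2}^2\leq2^j\sum_{|J|=2^{-j}}\iint_{J\times J}|h(t)-h(s)|^2\,ds\,dt\leq C2^{-(1-\gamma)j}E_\omega(h).
\end{equation}
On a dyadic interval $J$ of length $2^{-j}$, with halves $J_-$ and $J_+$, the function $\Delta_j=\Pi_{j+1}h-\Pi_jh$ has constant modulus $\zeta_J$, and
\[\zeta_J^2\leq\frac1{|J|^2}\iint_{J_-\times J_+}|h(t)-h(s)|^2\,ds\,dt.\]
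The part of $J_-\times J_+$ where $|t-s|\leq|J|^2$ has area at most $|J|^4$. On the rest, $\omega(|J|^2)|J|^{-2}\leq\omega(|t-s|)|t-s|^{-2}$. The rectangles $J_-\times J_+$ are pairwise disjoint, and $\sum_J|J|^2=2$. Writing $\eta_j=(\sum_{|J|=2^{-j}}\zeta_J^2)^{1/2}$, we conclude that
\begin{equation}\label{haar}
\sum_{j\geq0}\omega(4^{-j})\eta_j^2\leq E_\omega(h)+8\omega(1)\|h\|_\infty^2<\infty.
\end{equation}

Put $S_m=1+\sum_{j<2^m}\eta_j$ and $\omega_m=\omega(4^{-2^m})$. By the Cauchy--Schwarz inequality,
\[S_m^2\leq2+4\cdot2^{m/2}\sum_{j<2^m}(j+1)^{1/2}\eta_j^2.\]
For $j<2^m$ we have $\omega_m\leq\omega(4^{-j})$, and $\sum_{m:\,2^m>j}2^{-m/2}\leq C(j+1)^{-1/2}$. So \eqref{haar} implies $\sum_m\omega_m2^{-m}S_m^2<\infty$. By H\"older's inequality,
\[\sum_m\omega_m^{1/3}\leq\Big(\sum_m\omega_m2^{-m}S_m^2\Big)^{1/3}\Big(\sum_m\frac{2^{m/2}}{S_m}\Big)^{2/3}.\]
In view of \eqref{Wsum}, statement 1 therefore implies
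\begin{equation}\label{Sdiv}
\sum_m2^{m/2}/S_m=\infty.
\end{equation}

\textbf{Step 2. Statement 1 implies statements 2 and 3.} We show that \eqref{Sdiv} implies \eqref{Q}. The argument is a dyadic form of Peetre's embedding of $B^{1/2}_{2,1}$ into the functions of bounded $2$-variation \cite{Pee}.

Fix $\delta>0$ and let $F=\Pi_{2^m}h$. Put $t_1=0$, and let $t_{i+1}$ be the first time after $t_i$ at which $|F(t)-F(t_i)|>\delta/2$. This process stops after a finite number $N_m$ of points, and $F$ is within $\delta/2$ of a step function with $N_m$ steps. Each dyadic interval of length $2^{-j-1}$ takes part in at most two nonzero increments $\Delta_j(t_{i+1})-\Delta_j(t_i)$. Hence $\sum_i|\Delta_j(t_{i+1})-\Delta_j(t_i)|^2\leq8\eta_j^2$, and Minkowski's inequality gives
\[\frac\delta2\sqrt{N_m-1}\leq\Big(\sum_i|F(t_{i+1})-F(t_i)|^2\Big)^{1/2}\leq\sqrt8\,S_m.\]
Thus $N_m\leq C_\delta S_m^2$. By \eqref{proj} and Chebyshev's inequality, there are $\theta>0$ and $m_0$ such that
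\[\log(1/\mu_N(h,\delta))\geq\theta2^m\qquad\mbox{if }m\geq m_0\mbox{ and }N\geq N_m.\]
A sum of distinct terms $2^{m/2}$ is at most four times their supremum. Consequently,
\[\sum_N\frac{\sqrt{\log(1/\mu_N(h,\delta))}}{N^{3/2}}\geq\frac{\sqrt\theta}{4}\sum_{m\geq m_0}2^{m/2}\sum_{N\geq N_m}N^{-3/2}\geq\frac{\sqrt\theta}{4}\sum_{m\geq m_0}\frac{2^{m/2}}{\sqrt{N_m}}=\infty.\]
Theorem \ref{tm:pos} now gives statements 2 and 3.

\textbf{Step 3. Statement 2 implies statement 4.} Suppose that the cost tends to infinity along a sequence of trajectories $h^{(j)}$ with values in $K$ and energy at most $R$. By \eqref{proj}, the sequence is relatively compact in $L^2(0,1)$. So we may assume that it converges to a trajectory $h$, in $L^2$ and almost everywhere. Fatou's lemma gives $E_\omega(h)\leq R$, so some control achieves $\|y_h-w\|_{L^2}<\eps$. By \eqref{lip}, the same control works for $h^{(j)}$ when $j$ is large, a contradiction.

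\textbf{Step 4. Energy of one cut-off.} Let $k=k_n$. We claim that, for $q\geq2$,
\begin{equation}\label{cap}
\iint_{\mathbb R^2}\frac{|\psi_n(t)-\psi_n(s)|^q}{|t-s|^2}\,ds\,dt\leq C_qk^{1-q}.
\end{equation}
Since $\psi_n$ is even, the integral is at most four times its part over $t,s>0$. There we substitute $t=e^{-\xi}$ and $s=e^{-\xi-z}$. The function $\Psi(\xi)=\psi_n(e^{-\xi})$ satisfies $\|\Psi'\|_{L^q}^q=2k^{1-q}$. We obtain the bound
\[\iint_{\mathbb R^2}\frac{|\Psi(\xi+z)-\Psi(\xi)|^q}{\sinh^2(z/2)}\,d\xi\,dz\leq2k^{1-q}\int_{\mathbb R}\frac{|z|^q}{\sinh^2(z/2)}\,dz,\]
which proves \eqref{cap}. Also, $\psi_n$ has total variation $4$ and is supported in $[-e^{-k},e^{-k}]$. Hence, for $q\geq1$,
\begin{equation}\label{transl}
\int_{\mathbb R}|\psi_n(t+r)-\psi_n(t)|^q\,dt\leq C_q\min\{|r|,e^{-k}\}.
\end{equation}
We take $q=2$, and use \eqref{cap} where $|t-s|\leq e^{-k/2}$ and \eqref{transl} elsewhere. This shows that every translate of $\psi_n$ has energy at most $C(\omega(e^{-k/2})/k+e^{-k/2})$.

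\textbf{Step 5. If statement 1 fails, so do statements 2 and 3.} Put
\[\tilde\omega_n=\omega\big(\exp(-2^{n/2})\big),\qquad\beta_n=n^{-2}+\tilde\omega_n^{1/3}.\]
The sequence $(\beta_n)$ is decreasing, satisfies \eqref{beta}, and is summable because \eqref{Wsum} fails. Take $n_0$ so large that also $k_n/2\geq2^{n/2}$ for $n\geq n_0$. We square \eqref{incr} and bound the maximum by the sum. Step 4 then gives, for all $n$,
\begin{equation}\label{small}
E_\omega(h_n)\leq C\sum_{j\geq n_0}2^j\Big(\frac{\tilde\omega_j}{k_j}+e^{-k_j/2}\Big)\leq C\sum_{j\geq n_0}\big(\tilde\omega_j^{1/3}+e^{-4j}\big).
\end{equation}
By Fatou's lemma the same bound holds for $E_\omega(h)$, and it tends to zero as $n_0\to\infty$. This proves the last assertion of the theorem. By Theorem \ref{tm:neg}, statement 2 fails for $h$. Statement 3 fails for $h$ together with any constant trajectory outside $[x_0-A,x_0+A]$.

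\textbf{Step 6. If statement 1 fails, so does statement 4.} Let $R>0$ and $K=[x_0-A,x_0+A]$. Choose $n_0$ so that the bound in \eqref{small} is less than $R$. The Bernstein polynomials of $h_n$ take values in $K$, converge uniformly to $h_n$, and have Lipschitz constants no larger than that of $h_n$. Their energies converge to $E_\omega(h_n)$ by dominated convergence. Hence there are polynomials $P_j:[0,1]\to K$ with $E_\omega(P_j)\leq R$ and $P_j\to h$ in $L^2(0,1)$.

Let $w\neq0$ be continuous on $[0,1]$. By Theorem \ref{tm:neg}, its $L^2$ distance to the outputs along $h$ is some $2\eps>0$. If $\|y_{P_j}-w\|_{L^2}<\eps$, then $\|y_{P_j}-y_h\|_{L^2}\geq\eps$. So \eqref{lip} yields
\[\mathcal C(P_j,w,\eps)\geq\frac{\eps}{C_K\|P_j-h\|_{L^2}}\longrightarrow\infty.\qedhere\]
\end{proof}

The same estimates settle the question in the fractional Sobolev spaces.

\begin{corollary}\label{cor:sob}
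Let $0<s<1$ and $1\leq q<\infty$. System \eqref{one} is approximately controllable on every trajectory in $W^{s,q}(0,1)$ if and only if
\[sq>1,\qquad\mbox{or}\qquad sq=1\mbox{ and }q\leq2.\]
Each trajectory of Theorem \ref{tm:neg} belongs to all the remaining spaces $W^{s,q}(0,1)$.
\end{corollary}

\begin{proof}
If $sq>1$, the trajectory has a representative that is continuous on $[0,1]$, and \eqref{Q} holds. If $sq=1$, the $q$-th power of the seminorm is
\[\iint|h(t)-h(t')|^q\,|t-t'|^{-2}\,dt\,dt'.\]
For bounded $h$ and $q\leq2$, its finiteness implies that of $E_\omega(h)$ with $\omega=1$. Theorem \ref{tm:main} then applies.

Now let $h$ be given by \eqref{defh}. If $sq=1$ and $q>2$, then \eqref{incr} and \eqref{cap} bound the $q$-th power of its seminorm by $C\sum_n2^nk_n^{1-q}$. If $sq<1$, then \eqref{incr} and \eqref{transl} bound it by $C\sum_n2^ne^{-(1-sq)k_n}$. Both series converge, because $k_n\geq2^n/n^4$.
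\end{proof}

\section{Open problems and possible extensions}\label{sec:open}

We close with some questions that our arguments leave unanswered.
\begin{itemize}
\item \textbf{Individual trajectories.} We do not claim that \eqref{Q} is necessary for a given $h$. By analogy with \cite{Tho}, one may ask whether every failure of tracking on a single target is caused by an inequality like \eqref{obs} on some open set.
\item \textbf{Size of the cost.} The uniform bound in Theorem \ref{tm:main} comes from compactness. We have no explicit estimate in terms of $R$ and $\eps$.
\item \textbf{Less regular coefficients.} The proof of Theorem \ref{tm:neg} rests on interior estimates and the comparison principle, whereas Section \ref{sec:pos} uses analyticity in $x$. We do not know whether \eqref{W} is still sufficient when the coefficients are only smooth.
\item \textbf{Higher dimensions.} Our construction uses that a point sweeps an open set in a single pass. This is special to one dimension, and the threshold may be different in higher dimensions.
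\end{itemize}

\appendix
\section{Spatial analyticity on short time intervals}

Spatial analyticity for parabolic equations is classical; see \cite{EMZ} for quantitative bounds. We need the precise dependence on the length of the time interval, so we give a proof by the method of nested domains of Morrey and Nirenberg \cite{MN}.

\begin{proposition}\label{prop:an}
Let $J$ be a compact subinterval of a bounded open interval $J'$. Assume that the coefficients are analytic and $a>0$ on $[0,1]\times\overline{J'}$. Then there is $C_0$ with the following property. If $k\geq1$ is an integer, $0<\sigma\leq1$, $0\leq t_0\leq1-\sigma^2/k$, and $u$ is a smooth solution of $-u_t+\mathcal L^*u=0$ on $Q=[t_0,t_0+\sigma^2/k)\times J'$, then
\[\|\partial_x^ku(t_0,\cdot)\|_{L^2(J)}\leq\Big(\frac{C_0k}{\sigma}\Big)^{k+1}\|u\|_{L^2(Q)}.\]
In particular, solutions in an open set are analytic in $x$.
\end{proposition}

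\begin{proof}
There is $R\geq2$ such that the $i$-th space derivatives of the coefficients of $\mathcal L^*$ are bounded by $CR^ii!$. Fix $\kappa\in(0,1/R]$ with $2\kappa<\operatorname{dist}(J,\partial J')$, and put $\rho=\kappa\sigma/k$. For $0\leq j\leq k+1$, define
\[Q_j=[t_0,t_0+(k+1-j)\rho^2]\times\{x:\operatorname{dist}(x,J)\leq(k+1-j)\rho\}\subset Q,\]
and let $u_j=\partial_x^ju$ and $X_j=\rho^j\|u_j\|_{L^2(Q_j)}$.

Let $j\leq k$. We differentiate the equation $j$ times, and use $\binom ji\,i!\leq k^i$ and $1\leq Rk\leq1/\rho$. This gives
\[-\partial_tu_j-\partial_x(a\,\partial_xu_j)=F_j,\qquad|F_j|\leq C\sum_{i=0}^{j+1}\rho^{\,i-j-2}|u_i|.\]
Take a Lipschitz function $0\leq\chi\leq1$ on $Q_j$ that equals $1$ on $Q_{j+1}$ and vanishes on the three sides of $Q_j$ other than $t=t_0$, with $|\chi_x|\leq\rho^{-1}$ and $|\chi_t|\leq\rho^{-2}$. Multiply by $\rho^{2j+2}\chi^2u_j$ and integrate over $Q_j$. With $Y=\rho^{j+1}\|\chi u_{j+1}\|_{L^2(Q_j)}$, we obtain
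\[\tfrac12\rho^{2j+2}\|u_j(t_0,\cdot)\|_{L^2(J)}^2+(\min a)\,Y^2\leq CX_jY+CX_j\sum_{i\leq j}X_i.\]
Since $X_{j+1}\leq Y$, Young's inequality gives
\[\rho^{j+1}\|u_j(t_0,\cdot)\|_{L^2(J)}+X_{j+1}\leq C_1\sum_{i\leq j}X_i,\]
where $C_1$ does not depend on $j$, $k$, $\sigma$, $t_0$ or $u$. By induction, $\sum_{i\leq k}X_i\leq(1+C_1)^kX_0$. The case $j=k$ proves the estimate, with $C_0=(1+C_1)/\kappa$. Analyticity follows by keeping $\sigma$ fixed and letting $k$ vary.
\end{proof}

\end{document}
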